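# A One-Partition Proof of the Bayesian Bootstrap Limit for Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample is observed from a law $P$ having a Dirichlet process prior with index $aQ$. Gasparini (1995) proved that, as $a\to0$, the posterior law of the first $s$ moments of $P$ converges weakly to their Bayesian bootstrap law. The theorem is derived here by applying the definition of the Dirichlet process to one fixed partition. Only a finite absolute moment of order $s$, instead of $2s$, is required of $Q$. When the sample contains at least $s+1$ distinct values, a second short argument shows that the posterior densities converge in $L^1$ to a multivariate B-spline, with an explicit error bound of order $a$.

*Key words and phrases.* Bayesian bootstrap, Dirichlet process, simplex spline, total variation.

## 1 Introduction

The Bayesian bootstrap (BB) of Rubin (1981) places uniformly distributed random weights $(\Pi_1,\ldots,\Pi_n)$ on the observations $y_1,\ldots,y_n$. Its usual justification is that it is what remains of a Dirichlet posterior (Ferguson, 1973) when the total mass $a$ of the prior index $aQ$ vanishes. For the random measure itself, this follows from Sethuraman and Tiwari (1982). Moments need a further argument, because a small mass placed far from the data can change them greatly.

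Cifarelli and Regazzini (1990) found the limiting density of the mean. Gasparini (1995, Theorem 3) treated the first $s$ moments jointly, for $Q$ with a finite moment of order $2s$, and identified the limiting density as a multivariate B-spline. His proof reduces the problem to one dimension by the Cramér–Wold device. It then invokes a convergence theorem of Hannum, Hollander and Langberg (1981), which rests on their formula for the distribution function of a Dirichlet functional.

A shorter known route starts from the representation of the posterior process as

$$
BP_0+(1-B)\sum_{i=1}^n\Pi_i\delta_{y_i}, \tag{1}
$$

where $B$ is Beta$(a,n)$, $P_0$ follows the prior, and $B$, $P_0$ and the weight vector are independent. See Pitman (1996), or Ray and van der Vaart (2021, equation (2.1)). The limit follows quickly from (1). One must first establish (1), however, by constructing the auxiliary process and identifying its law on all finite partitions through beta–gamma calculations.

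The proof given here needs no representation of the posterior, no transform and no tightness argument. The integrand is replaced by a step function that agrees with it at the observations. The integral of the step function involves a single Dirichlet vector. The difference between the two functions vanishes at the data, so only the prior mass contributes to its mean absolute integral.

Step functions are a familiar tool for Dirichlet functionals; see Lijoi and Regazzini (2004, Section 3.1). The closest precedent is Hjort (1991, Section 2A), who approximates the posterior law of the mean by isolating the observations and finely partitioning the rest of the line. The point made here is that, in the limit $a\to0$, one cell per observed value is enough, and the partition need never be refined.

Section 2 contains this proof, and Section 3 identifies the limit. Section 4 proves convergence of the densities themselves, for samples with at least $s+1$ distinct values. Gasparini set a direct analysis of the densities aside, and the bound obtained here appears to be new. Section 5 records a direct proof of his large sample theorem.

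## 2 The limit of the posterior moments

A random probability measure $P$ on $\mathbb R$ is a Dirichlet process with finite index $\beta$, written $P\sim\mathcal D(\beta)$, if for every finite Borel partition $A_1,\ldots,A_k$ the vector $(P(A_j))_j$ is Dirichlet with parameter $(\beta(A_j))_j$. In particular $EP(A)=\beta(A)/\beta(\mathbb R)$. By linearity and monotone convergence,

$$
E\int h\,dP=\frac1{\beta(\mathbb R)}\int h\,d\beta
\qquad\text{for every Borel } h\ge0. \tag{2}
$$

Let $Q$ be a probability measure and let $a>0$. As in Gasparini's statement, the posterior under the prior $\mathcal D(aQ)$ means the version given by Ferguson (1973), that is, the law of

$$
P_a\sim\mathcal D\Big(aQ+\sum_{i=1}^n\delta_{y_i}\Big).
$$

Put $\mathbf x(y)=(y,y^2,\ldots,y^s)'$ and $\mathbf x_i=\mathbf x(y_i)$. The posterior and BB moment vectors are

$$
\boldsymbol\mu(P_a)=\int\mathbf x\,dP_a,
\qquad
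\boldsymbol\mu=\sum_{i=1}^n\Pi_i\mathbf x_i,
$$

where $(\Pi_1,\ldots,\Pi_n)$ is Dirichlet with parameter $(1,\ldots,1)$.

**Theorem 1** *Let $n,s\ge1$, let $y_1,\ldots,y_n$ be any real numbers, and suppose that $\int|y|^sQ(dy)<\infty$. Then $\boldsymbol\mu(P_a)$ exists almost surely and converges in distribution to $\boldsymbol\mu$ as $a\to0$.*

**Proof.** Existence follows from (2) with $h=\|\mathbf x\|$. Let $z_1,\ldots,z_k$ be the distinct observed values, with multiplicities $n_1,\ldots,n_k$. Fix a partition of $\mathbb R$ into intervals $A_1,\ldots,A_k$ with $z_j\in A_j$, and let $\mathbf g$ equal $\mathbf x(z_j)$ on $A_j$. Then

$$
\boldsymbol\mu(P_a)=\sum_{j=1}^kP_a(A_j)\,\mathbf x(z_j)+\int(\mathbf x-\mathbf g)\,dP_a. \tag{3}
$$

Since $\mathbf x-\mathbf g$ vanishes at every observation, (2) gives

$$
E\int\|\mathbf x-\mathbf g\|\,dP_a=\frac a{a+n}\int\|\mathbf x-\mathbf g\|\,dQ\longrightarrow0 .
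$$

By definition, $(P_a(A_j))_j$ is Dirichlet with parameter $(n_j+aQ(A_j))_j$. It converges in distribution to the Dirichlet law with parameter $(n_j)_j$, because the densities converge pointwise (for $k=1$ the vector is constant). This is the law of the $\Pi_i$ summed over tied observations. Hence the sum in (3) converges in distribution to $\boldsymbol\mu$, and Slutsky's lemma completes the proof. ∎

The argument covers ties, samples with $n\le s$, and atoms of $Q$ at the observations. It applies unchanged when $\mathbf x$ is any $Q$-integrable Borel map into $\mathbb R^s$.

## 3 The limit as a B-spline

When $\mathbf x_1,\ldots,\mathbf x_n$ do not lie in a hyperplane, the *$s$-variate B-spline* $M$ with these knots is, by definition, the density of $\sum\Pi_i\mathbf x_i$. This is the probabilistic form, used by Gasparini, of the definition of de Boor (1976). Repeated knots are allowed here. To identify the limit in Theorem 1, it therefore suffices to check that the density exists. The check is stated in a form that also serves in Section 4.

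For $\mathbf u\in\mathbb R^n$ with $\sum u_i>0$, write

$$
\Phi(\mathbf u)=\frac{\sum u_i\mathbf x_i}{\sum u_i}.
$$

**Lemma 1** *Suppose that at least $s+1$ of the $y_i$ are distinct. Then the knots do not lie in a hyperplane. Moreover, if a random vector $\mathbf U$ has a density on $\mathbb R^n$ and $\sum U_i>0$ almost surely, then $\Phi(\mathbf U)$ has a density on $\mathbb R^s$.*

**Proof.** A hyperplane containing the knots would give a nonzero polynomial of degree at most $s$ with $s+1$ roots. So there is none, and on each hyperplane $\{\sum u_i=t\}$, $t>0$, the map $\Phi$ is affine and onto $\mathbb R^s$. The inverse image of a null set is thus null in each of these hyperplanes, and hence in $\mathbb R^n$ by Fubini's theorem. ∎

Let $\boldsymbol\xi=(\xi_1,\ldots,\xi_n)$ have independent standard exponential coordinates. One may take $\Pi_i=\xi_i/\sum_j\xi_j$, so that $\boldsymbol\mu=\Phi(\boldsymbol\xi)$. With at least $s+1$ distinct observations, the limit in Theorem 1 therefore has the B-spline density $M$. With fewer, it is confined to a hyperplane and has no density.

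## 4 Convergence of the posterior densities

In Section 2, $\mathbf x$ was interpolated at the data by a step function, which left a small remainder. Interpolation by polynomials leaves no remainder, and leads to a stronger mode of convergence.

Label the sample so that $y_1,\ldots,y_{s+1}$ are distinct. Define the Lagrange polynomials

$$
L_i(y)=\prod_{j\le s+1,\ j\ne i}\frac{y-y_j}{y_i-y_j},\qquad i\le s+1,
$$

and put $L_i=0$ for $i>s+1$. Interpolation reproduces polynomials of degree at most $s$, so

$$
\sum_iL_i(y)=1,\qquad \sum_iL_i(y)\,\mathbf x_i=\mathbf x(y). \tag{4}
$$

Let $\lambda=\sum_iL_i^+$, where $t^+=\max(t,0)$.

**Theorem 2** *Suppose that $y_1,\ldots,y_{s+1}$ are distinct and that $\int|y|^sQ(dy)<\infty$. Then, for every $a>0$, $\boldsymbol\mu(P_a)$ has a density $f_a$, and*

$$
\frac12\int_{\mathbb R^s}|f_a-M|\le a\int\lambda\,dQ<\infty .
$$

*In particular, $f_a\to M$ in $L^1$ as $a\to0$.*

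The proof is independent of Theorem 1. It uses the gamma construction of Ferguson (1973), which is the unnormalized form of (1).

**Proof.** Let $G$ be a gamma process with index $aQ$, independent of $\boldsymbol\xi$. Thus $G$ is a random measure whose masses on a finite partition are independent gamma variables with shapes $aQ(A_j)$ and unit scale. Adding $\sum\xi_i\delta_{y_i}$ raises each shape by the number of observations in the cell. We may therefore take $P_a$ to be $G+\sum\xi_i\delta_{y_i}$ divided by its total mass.

Put $V_i=\int L_i\,dG$. By (4),

$$
\sum_iV_i=G(\mathbb R)\ge0,\qquad \boldsymbol\mu(P_a)=\Phi(\boldsymbol\xi+\mathbf V).
$$

Since $\mathbf V$ is independent of $\boldsymbol\xi$, their sum has a density, and $f_a$ exists by Lemma 1.

Fix $\mathbf v$ with $\sum v_i\ge0$, and read vector inequalities coordinatewise. At any $\mathbf u\ge\mathbf v$, the density of $\boldsymbol\xi+\mathbf v$ is $\exp(\sum v_i-\sum u_i)$, which is at least the density of $\boldsymbol\xi$ at $\mathbf u$. For every Borel set $C$, therefore,

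$$
\Pr(\boldsymbol\xi\in C)-\Pr(\boldsymbol\xi+\mathbf v\in C)\le\Pr(\boldsymbol\xi\not\ge\mathbf v).
$$

Take $C=\Phi^{-1}\{M>f_a\}$ and integrate with respect to the law of $\mathbf V$. This gives

$$
\frac12\int|f_a-M|\le\Pr(\boldsymbol\xi\not\ge\mathbf V). \tag{5}
$$

Finally, $\Pr(\xi_i<V_i)\le EV_i^+\le E\int L_i^+\,dG=a\int L_i^+\,dQ$. Summing over $i$ proves the bound. ∎

**Remark 1.** For the same samples, $L^1$ convergence holds under the weaker condition $\int\log(1+|y|)\,Q(dy)<\infty$. Indeed, for Borel $h\ge0$,

$$
E\exp\Big(-\int h\,dG\Big)=\exp\Big(-a\int\log(1+h)\,dQ\Big).
$$

For simple $h$ this is the Laplace transform of independent gamma variables, and the general case follows by monotone limits. Taking $h=t(1+|y|^s)$ and letting $t\downarrow0$ shows that $\int(1+|y|^s)\,dG$ is almost surely finite. The proof above thus remains valid as far as (5). Since

$$
\Pr(\boldsymbol\xi\ge\mathbf V)=E\exp\Big(-\sum_iV_i^+\Big)\ge E\exp\Big(-\int\lambda\,dG\Big),
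$$

it follows that

$$
\frac12\int|f_a-M|\le1-\exp\Big(-a\int\log(1+\lambda)\,dQ\Big)=O(a). \tag{6}
$$

The logarithmic condition cannot be weakened, since it is necessary for $\int|y|\,dP_a$ to be almost surely finite (Feigin and Tweedie, 1989; see also Lijoi and Regazzini, 2004, Theorem 1).

**Remark 2.** The order $a$ cannot be improved in general. Take $s=1$, $n=2$, $y_1=0$, $y_2=1$ and $Q=\delta_c$ with $c>1$. The BB mean never exceeds $1$. The mean of $P_a$ exceeds $1$ exactly when $(c-1)G(\mathbb R)>\xi_1$, an event of probability $1-c^{-a}$. Since $\lambda(c)=c$, this and (6) give

$$
1-c^{-a}\le\frac12\int|f_a-M|\le1-(1+c)^{-a}.
$$

## 5 Large samples

Gasparini (1995, Theorem 5) also obtained asymptotic normality of the BB moments, from a limit theorem for splines due to Dahmen and Micchelli (1981). The standard argument with exponential weights avoids spline theory; compare Lo (1987) and Ray and van der Vaart (2021, Section 2.1). It is included for completeness, with no claim of novelty. Write $\mathbf m=n^{-1}\sum_{k=1}^n\mathbf x_k$.

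**Theorem 3** *Let $Y_1,Y_2,\ldots$ be independent and identically distributed with $EY_1^{2s}<\infty$, and let $\Sigma$ be the covariance matrix of $\mathbf x(Y_1)$. For almost every sequence of observations, the BB law of $\sqrt n(\boldsymbol\mu-\mathbf m)$ converges weakly to $N(\mathbf 0,\Sigma)$.*

**Proof.** By the strong law, the sample moments up to order $2s$ converge almost surely to the true ones. Fix a sequence for which they do. Then $n^{-1}\sum_{k\le n}\|\mathbf x_k\|^2$ converges, so $\|\mathbf x_n\|^2/n\to0$, and hence $\max_{k\le n}\|\mathbf x_k\|^2/n\to0$.

For $\mathbf t\in\mathbb R^s$ put $c_k=\mathbf t'(\mathbf x_k-\mathbf m)/\sqrt n$. Then $\sum c_k=0$, $\sum c_k^2\to\mathbf t'\Sigma\mathbf t$ and $\max|c_k|\to0$. Consequently

$$
Ee^{\mathrm i\sum c_k\xi_k}=\prod_k(1-\mathrm ic_k)^{-1}
=\exp\Big(-\tfrac12\sum c_k^2+O\big(\textstyle\sum|c_k|^3\big)\Big)\longrightarrow e^{-\mathbf t'\Sigma\mathbf t/2}.
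$$

Now $\sqrt n\,\mathbf t'(\boldsymbol\mu-\mathbf m)=\sum c_k\xi_k\big/\big(n^{-1}\sum\xi_k\big)$, and the denominator tends to $1$ in probability. Slutsky's lemma and the Cramér–Wold device give the result. ∎
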